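# Phantom Masters: Sharp Limits of Credible-Interval Selection for Master Predictor Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** B-MASTER links a microbial genus to a metabolite when a marginal credible interval excludes zero, and ranks genera by the links they collect. Its prior comes from a penalty designed to remove irrelevant predictors. We ask whether a genus that affects no metabolite can nevertheless be ranked first.

**Results:** It can, even when the design is asymptotically orthogonal and the penalized estimator recovers the network exactly. For every symmetric norm penalty, a large discount $D$ for broadly acting predictors reduces the correlation that credible intervals tolerate to order $1/D$. The posterior mode suffers no such loss. For the full B-MASTER hierarchy with $Q$ metabolites, we find the limit of every Bayesian $p$-value in a sparse high-dimensional regime. With the default settings, a null genus acquires the edge of a single-target genus once their correlation exceeds $0.9(2/Q)^{1/6}$. For the group prior with Gaussian predictors and strong signals, we find the sharp sample size at which such edges disappear. It can exceed the threshold for the mode by a factor of order $Q$.

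**Supplementary information:** All proofs are in the Supplementary Material below.

## 1 Introduction

Paired microbiome and metabolome profiles allow one to ask which microbes act on many metabolites at once. Peng et al. (2010) called such regressors master predictors and proposed remMap, which penalizes the coefficient matrix both entrywise and by rows. Das et al. (2024) turned this penalty into a Bayesian procedure, B-MASTER, and applied it to colorectal cancer data. They select genus–metabolite edges with 90% credible intervals and rank genera by a Fractional Influence Score (FIS). Their selection theorem concerns a different rule, based on row norms, so it does not describe this ranking.

Our aim is to determine when the interval rule creates a *phantom master*: a genus with no effects that outranks the real ones. For penalized estimators, false selection is governed by irrepresentable conditions (Zhao and Yu, 2006), and sharp sample sizes are known for the lasso (Wainwright, 2009) and the multivariate group lasso (Obozinski et al., 2011). These results concern the posterior mode, and the full posterior can behave differently (Castillo et al., 2015). Selection by credible sets has been analyzed for joint regions (Bondell and Reich, 2012) and for the horseshoe in the sequence model (van der Pas et al., 2017). Closest to our approach, Michoel (2018) showed that the inactive coordinates of the Bayesian lasso and elastic net become asymmetric Laplace variables at low temperature, and Bochkina and Green (2014) obtained related limits at a parameter boundary. Both work in fixed dimension, with limits that factorize over these coordinates. To our knowledge, no sharp condition for interval selection is known under a prior that couples the responses.

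We establish four results: (i) a sharp inequality for posterior sign probabilities, valid for every symmetric norm in every dimension; (ii) a resulting trade-off between favoring broad predictors and tolerating correlation; (iii) the limiting network of B-MASTER, with its variances and both penalties learned from the data; and (iv) the credible-interval counterpart of the threshold of Obozinski et al. (2011).

Section 2 defines the procedure and explains the mechanism. Section 3 states the theorems. Section 4 derives their consequences for genus rankings, and Section 5 discusses their scope.

## 2 Phantom Masters

### 2.1 Model

We observe $Y=XB_0+E$, where $X$ is $N\times P$ with columns $x_p$, and $Y$ is $N\times Q$ with columns $y_q$. The entries of $E$ are independent $N(0,1)$, so effects are measured in units of the noise. We write $\beta_p$ for row $p$ of a coefficient matrix $B$. Genus $p$ is *null* if $\beta_{0p}=0$, and a *specialist* if $\beta_{0p}$ has one nonzero entry. Put $u_{pq}=\beta_{0,pq}/\|\beta_{0p}\|_2$, with $u_{pq}=0$ for null genera.

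### 2.2 Prior Formulation and Edge Selection

A *row penalty* is a norm $J$ on $\mathbb R^Q$ that is invariant under permutations and sign changes of the coordinates. Its dual norm is $J^*$. The *fixed-penalty posterior* is

$$
\pi(B\mid Y)\propto\exp\Big\{-\tfrac12\|Y-XB\|_F^2-\sum_pJ(\beta_p)\Big\}.\tag{1}
$$

B-MASTER uses $J_\lambda(b)=\lambda_1\|b\|_1+\lambda_2\|b\|_2$, for which the mode of (1) is remMap.

The full procedure also samples the penalties and the error variances. Set $\omega_q=1/\sigma_q$ and $\phi_{pq}=\beta_{pq}/\sigma_q$. The Gibbs sampler in Sections S1.4–S1.5 of Das et al. (2024) then targets the *hierarchical posterior*

$$
\begin{aligned}
\pi(\Phi,\omega,\lambda\mid Y)\propto{}&\prod_q\omega_q^{N-1}e^{-\|\omega_qy_q-X\phi_{\cdot q}\|^2/2}\;\prod_pe^{-J_\lambda(\phi_p)}\\
&\times\lambda_1^{PQ+2r_1-1}\lambda_2^{PQ-P+2r_2-1}e^{-\delta_1\lambda_1^2-\delta_2\lambda_2^2}
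\end{aligned}\tag{2}
$$

(see Supplement S1). The defaults are $r_1=r_2=1$ and $\delta_1=\delta_2=0.1$.

Under either posterior, the Bayesian $p$-value of an edge is

$$
\mathrm{pv}_{pq}=2\min\{\Pi(\beta_{pq}>0\mid Y),\Pi(\beta_{pq}<0\mid Y)\}=1-\big|\mathbb E[\operatorname{sign}\beta_{pq}\mid Y]\big|.
$$

The edge is selected if $\mathrm{pv}_{pq}<\alpha$, where $\alpha\in(0,1)$ is fixed and equals $0.1$ by default. If $\mathcal I_q$ is the set of genera selected for metabolite $q$, then $\mathrm{FIS}(p)=\sum_{q:\,p\in\mathcal I_q}1/|\mathcal I_q|$. A selected edge at a null genus is a *phantom edge*.

### 2.3 The Master Discount

Define

$$
\lambda_+=J(1,0,\dots,0),\qquad\lambda_-=J(1,\dots,1)/Q,\qquad D=\lambda_+/\lambda_- .
$$

An isolated unit effect costs $\lambda_+$, whereas each effect in a full row costs $\lambda_-$. We call $D$ the *master discount*. It equals $1$ for the lasso, $\sqrt Q$ for the group lasso, and $(\lambda_1+\lambda_2)/(\lambda_1+\lambda_2/\sqrt Q)$ for B-MASTER.

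Averaging over permutations and the triangle inequality give $\lambda_-\|b\|_1\le J(b)\le\lambda_+\|b\|_1$. Hence

$$
[-\lambda_-,\lambda_-]^Q\subseteq\{J^*\le1\}\subseteq[-\lambda_+,\lambda_+]^Q,\tag{3}
$$

and neither cube can be improved.

The mechanism behind our results is as follows. The mode discards a genus whenever its vector of partial residual scores lies in the dual ball $\{J^*\le 1\}$. Credible intervals discard it only on a set comparable to the *inscribed cube*. Shrinking a specialist leaves a score of size $\lambda_+$, and a null genus with correlation $\rho$ inherits $\rho\lambda_+$. This score stays inside the ball when $|\rho|<1$, but leaves the cube when $|\rho|>1/D$.

## 3 Theoretical properties

Given the other rows, a row of (1) has a law of the form

$$
\nu_{v,n}(db)\propto\exp\{v\cdot b-n\|b\|_2^2/2-J(b)\}\,db .
$$

We allow $n>0$, or $n=0$ with $J^*(v)<1$. Let $S_q(v)$ be the mean of $\operatorname{sign}b_q$ under this law.

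**Theorem 1 (Credible intervals and the inscribed cube).** *For every row penalty, $S_q(v)$ has the sign of $v_q$, and:*

*(i)* $\displaystyle |S_q(v)|\ge\tanh\frac{|v_q|}{2(\lambda_-+\sqrt n)}$.

*(ii)* $\displaystyle |S_q(v)|\le\frac{|v_q|}{\lambda_--\max_{j\ne q}|v_j|}$ *whenever the denominator is positive.*

*(iii) If $J=J_\lambda$ and $(\lambda_2/\sqrt Q+\sqrt n)/\lambda_1\to0$, then $|S_q(v)|-\min(1,|v_q|/\lambda_1)\to0$ uniformly in $v$.*

*For $n=0$ and $v$ supported on coordinate $q$, the $\ell_1$ norm attains (ii), and the $\ell_\infty$ norm attains (i) as $Q\to\infty$.*

The remaining results concern sequences of problems. Let $C=X^\top X/N$ and $\mu=\max_p\sum_{k\ne p}|C_{pk}|$. We use the following assumptions.

- **(A1) Design.** $C_{pp}=1$ for all $p$, and $\mu\le1/4$.
- **(A2) Fixed penalty.** The posterior is (1), and $\sqrt{N\log(2PQ)}=o(\lambda_-)$.
- **(A3) Full hierarchy.** The posterior is (2), with fixed $r_i,\delta_i>0$. We have $P\to\infty$, $Q\asymp P$, $P\log P=o(N)$, $N=o(P^{4/3})$ and $\mu=O(Q^{-1/6})$. The matrix $B_0$ has at most $P^{1/3}$ nonzero entries. For a fixed $d$, at most $d$ of them lie in any row or column, and their magnitudes lie in $[1/d,d]$.
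- **(A4) Gaussian predictors.** The posterior is (1) with $J=\lambda\|\cdot\|_2$, for any sequence $\lambda\ge1$. The entries of $X$ are independent $N(0,1)$ and independent of $E$. We have $P\to\infty$, $Q=P^{o(1)}$ and $N\le P^{1/4}$. There are $s$ non-null genera, with $1\le s=o(N)$, and each has $\|\beta_{0k}\|_2\ge\lambda^3+P^2$.

Write $\bar B$ for the posterior mean and $\bar V=X^\top(Y-X\bar B)+N\bar B$.

**Theorem 2 (Discount versus tolerated correlation).** *Under (A1) and (A2), each of the following holds with probability tending to one.*

*(i) The mode vanishes on every null genus and is nonzero on every genus with $J^*(N\beta_{0p})\ge2$. These two classes of genera satisfy $J^*(\bar V_p)<1$ and $J^*(\bar V_p)>1$, respectively.*

*(ii) If $\limsup\mu D/(1-\mu)<(1-\alpha)/(2-\alpha)$, there are no phantom edges.*

*(iii) Let a specialist $k$ be the only genus affecting metabolite $q$. Suppose that $N|\beta_{0,kq}|/(Q\lambda_-)\to\infty$ and $\mu^2D\to0$. If a null genus $p$ has*

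$$
\liminf|C_{pk}|\,D>\log\frac{2-\alpha}{\alpha},
$$

*then the phantom edge $(p,q)$ is selected.*

At the 90% level and for $D\to\infty$, the critical value of $\mu$ therefore lies between $0.47/D$ and $2.95/D$, whichever norm is used. The mode tolerates $\mu=1/4$ for every $D$.

For the full hierarchy, define

$$
\lambda_1^\circ=\Big(\frac{P^{3/2}Q}{2\delta_1\sqrt{\delta_2}}\Big)^{1/3},\qquad
\lambda_2^\circ=\Big(\frac{PQ}{2\delta_2}\Big)^{1/2},\qquad
\rho_Q=\frac{\lambda_1^\circ}{\lambda_2^\circ}=\Big(\frac{2\delta_2^2}{\delta_1^2Q}\Big)^{1/6}.
$$

**Theorem 3 (Limiting network of B-MASTER).** *Under (A1) and (A3), the posterior of $(\lambda_1/\lambda_1^\circ,\lambda_2/\lambda_2^\circ)$ concentrates at $(1,1)$. Uniformly over true edges, $\mathrm{pv}_{pq}\to0$ in probability. Uniformly over all other pairs,*

$$
\mathrm{pv}_{pq}=\Big(1-\frac{|\ell_{pq}|}{\rho_Q}\Big)_++o_{\mathbb P}(1),\qquad\ell_{pq}=\sum_{k\ne p}C_{pk}u_{kq}.
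$$

In particular, let $\ell^*$ be the largest $|\ell_{pq}|$ over non-edges. The probability of recovering the network exactly tends to one if $\limsup\ell^*/\rho_Q<1-\alpha$, and to zero if $\liminf\ell^*/\rho_Q>1-\alpha$.

For the last theorem, let $U=(u_{kq})$ be the $s\times Q$ matrix of normalized non-null rows, with columns $u_{\cdot q}$. Let $t_{Q+1}$ be a Student variable with $Q+1$ degrees of freedom, and $c_\alpha$ its upper $\alpha/2$ quantile. Put

$$
\psi(\kappa)=\max_q\big\|UU^\top+\kappa\,u_{\cdot q}u_{\cdot q}^\top\big\|_{\rm op},\qquad\kappa_\alpha=\frac{Q+1}{c_\alpha^2}.
$$

The value $\psi(0)$ is the sparsity-overlap function of Obozinski et al. (2011). Their Corollary 1 places the row-recovery threshold of the suitably tuned mode at $N=2\psi(0)\log(P-s)$.

**Theorem 4 (Sharp sample size).** *Assume (A4) and $N\ge(2+\epsilon)\psi(0)\log P$ for a fixed $\epsilon>0$. Let $\mathcal S$ be the set of non-null genera, and put $z_p=U^\top(X_{\mathcal S}^\top X_{\mathcal S})^{-1}X_{\mathcal S}^\top x_p$. Uniformly over null $p$ and all $q$,*

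$$
\mathrm{pv}_{pq}=\Pr\Big(|t_{Q+1}|>|z_{pq}|\sqrt{\tfrac{Q+1}{1-\|z_p\|_2^2}}\;\Big|\;X\Big)+o_{\mathbb P}(1).\tag{4}
$$

*The probability that a phantom edge exists tends to zero if $N\ge(2+\epsilon)\psi(\kappa_\alpha)\log P$, and to one if $N\le(2-\epsilon)\psi(\kappa_\alpha)\log P$.*

## 4 Phantom Masters in Microbiome–Metabolome Analysis

Phantom edges accumulate, because one null genus can inherit edges from several specialists. This answers our opening question.

**Corollary (An entirely phantom top list).** *Fix positive integers $K$, $d$ and $m>2d$, and take dimensions as in (A3). There are designs with $\|C-I\|_{\rm op}\to0$ and coefficient matrices for which, with probability tending to one:*

- *remMap with penalties $(\lambda_1^\circ,\lambda_2^\circ)$ recovers the true network exactly;*
- *the $K$ genera ranked highest by B-MASTER are all null, and each has FIS $m/2$;*
- *the true master, which affects $d$ metabolites, has FIS $d$.*

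The phantom edges in this construction have Bayesian $p$-values tending to zero. The same ranking therefore appears at the 90%, 95% and 99% levels, so agreement across these levels does not rule out phantoms.

Theorem 4 shows that chance correlations also produce phantom edges. Suppose that $s\le Q$ specialists affect distinct metabolites. Then $\psi(0)=1$ and $\psi(\kappa_\alpha)=1+\kappa_\alpha$. With one metabolite, 90% intervals need about $1.23$ times as many subjects as the mode. With $Q=249$, the size of the panel in Das et al. (2024), the asymptotic factor is about $93$. The factor grows even when the added metabolites are pure noise.

For any pattern of effects, $\sum_q\|u_{\cdot q}\|^2=s$ gives $\psi(\kappa_\alpha)\ge s/c_\alpha^2$. By contrast, $\psi(0)$ can be as small as $s/Q$. The mode can thus gain a factor $Q$ by pooling responses, while the intervals gain at most a constant.

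Theorem 2(i) supplies a safeguard for the fixed-penalty posterior: retain the edges of genus $p$ only if $J^*(\bar V_p)>1$. For $J_\lambda$, this reads

$$
\sum_q(|\bar V_{pq}|-\lambda_1)_+^2>\lambda_2^2 .
$$

The check uses only the posterior mean, and under (A1) and (A2) it removes every phantom edge with probability tending to one. It is a row version of the one-step sparsification of Ray and Bhattacharya (2018).

## 5 Discussion

A penalty that rewards breadth helps the mode find master predictors, but it can make marginal intervals invent them. Theorem 2 shows that changing the symmetric norm does not remove this conflict. Theorems 3 and 4 locate the boundary exactly in two settings.

These two theorems are asymptotic, and we have not optimized their growth conditions or the signal strength in (A4). Neither covers the colorectal cancer data, so we do not claim that any reported genus is a phantom. Theorem 3 concerns the sampler as printed, and we have not examined the software. Das et al. (2024) report chains in which $\lambda_1^2$ is nearly zero, and the case $\lambda_1=0$ is included in Theorem 1(i)–(ii) and Theorems 2 and 4. Spike-and-slab and heavy-tailed priors, which shrink large effects much less, lie outside our analysis.

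---

# Supplementary Material

## Notation

Unmarked norms are Euclidean for vectors and Frobenius for matrices. We write $\|\cdot\|_{\max}$ for the largest absolute entry and $A^+$ for the pseudoinverse. The densities that we integrate by parts are locally Lipschitz with exponentially decaying tails. We use four standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** If the negative log-density of $Z$ is $c$-strongly convex, then $a\cdot(Z-\mathbb EZ)$ is sub-Gaussian with variance proxy $\|a\|^2/c$ (Ledoux, 2001).
- **(F3)** For $n\le m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F4)** If $\nu=\bigotimes_k\nu_k$ and $\pi$ has marginals $\pi_k$, then $2\sum_k\mathrm{TV}(\pi_k,\nu_k)^2\le\mathrm{KL}(\pi\|\nu)$. This combines Pinsker's inequality with superadditivity of relative entropy, as in Csiszár (1984).

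## S1 Model and Full Posterior

Let $k(t;a,\lambda)=t^{-1/2}\exp\{-a^2/(2t)-\lambda^2t/2\}$. The sampler of Das et al. (2024), which adapts that of Xu and Ghosh (2015), draws from the full conditionals of the following density in $(B,\sigma^2,\tau^2,\gamma^2,\lambda^2)$:

$$
\begin{aligned}
&\prod_q(\sigma_q^2)^{-\frac{N+P}2-1}e^{-\|y_q-X\beta_{\cdot q}\|^2/(2\sigma_q^2)}\prod_{p,q}k(\tau_{pq}^2;|\phi_{pq}|,\lambda_1)\prod_pk(\gamma_p^2;\|\phi_p\|,\lambda_2)\\
&\qquad\times(\lambda_1^2)^{PQ+r_1-1}(\lambda_2^2)^{PQ/2+r_2-1}e^{-\delta_1\lambda_1^2-\delta_2\lambda_2^2}.
\end{aligned}
$$

Integrating out $\tau^2$ and $\gamma^2$ with

$$
\int_0^\infty k(t;a,\lambda)\,dt=\sqrt{2\pi}\,\lambda^{-1}e^{-\lambda a}\tag{S1}
$$

and changing variables gives (2). The prior displayed in their main text is scaled differently, and we follow the sampler. Rescaling a response does not change the posterior of $\Phi$, so unit true variances entail no loss of generality for (2).

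## S2 Theoretical results and proofs

### S2.1 The inscribed cube

Comparisons between cubes and untilted unconditional measures go back to Bobkov and Nazarov (2003). We handle an arbitrary tilt by removing it from one coordinate and comparing that coordinate with the others.

*Proof of Theorem 1.* By symmetry, take $q=1$ and $v\ge0$. Let $v'$ be $v$ with its first entry set to zero, and let $a=(|b_1|,\dots,|b_Q|)$ for $b\sim\nu_{v',n}$. On the positive orthant, $a$ has density proportional to

$$
e^{-J(a)-n\|a\|^2/2}\prod_{j\ge2}\cosh(v_ja_j).
$$

Expectations in this proof refer to this law. The sign of $b_1$ is uniform and independent of $a_1$, so

$$
S_1(v)=\frac{\mathbb E\sinh(v_1a_1)}{\mathbb E\cosh(v_1a_1)}\ge0,\qquad
\frac{1+S_1(v)}{1-S_1(v)}=\frac{\mathbb Ee^{v_1a_1}}{\mathbb Ee^{-v_1a_1}}.\tag{S2}
$$

By (F1) and symmetry, the density $f$ of $a_1$ is log-concave and nonincreasing.

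**Step 1: Exchange of coordinates.** Let $\tau$ swap coordinates $1$ and $j$. On $\{a_j>a_1\}$, the density at $a$ is at least the density at $\tau a$, since their ratio is $\cosh(v_ja_j)/\cosh(v_ja_1)$. Thus $\mathbb Eh\ge0$ whenever $h\circ\tau=-h$ and $h\ge0$ on that set.

This applies to $h=a_j-a_1$. It also applies to $h=\partial_jJ-\partial_1J$, because convexity and symmetry give

$$
0\le\langle\nabla J(a)-\nabla J(\tau a),a-\tau a\rangle=2(\partial_jJ-\partial_1J)(a)\,(a_j-a_1).
$$

Since $\langle\nabla J,\mathbf 1\rangle\le J(\mathbf 1)$, we obtain

$$
\mathbb E\,\partial_1J\le\lambda_-,\qquad\mathbb Ea_1\le\mathbb E\|a\|_1/Q.\tag{S3}
$$

**Step 2: Lower bound.** Integration by parts in $a_1$ gives $f(0)=\mathbb E[\partial_1J+na_1]$ and $\mathbb E[a_1(\partial_1J+na_1)]=1$. As $\partial_1J\ge0$, the second identity gives $n\mathbb Ea_1^2\le1$. Therefore

$$
f\le f(0)\le L:=\lambda_-+\sqrt n .
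$$

It follows that $a_1$ is stochastically larger than a uniform variable on $[0,1/L]$. The second ratio in (S2) is then at least $(e^{v_1/L}-1)/(1-e^{-v_1/L})=e^{v_1/L}$. This proves (i).

**Step 3: Upper bound.** Let $\bar F(t)=\Pr(a_1>t)$. By log-concavity, $\bar F/f$ is nonincreasing. Chebyshev's association inequality gives

$$
\mathbb E\sinh(v_1a_1)=v_1\mathbb E\Big[\cosh(v_1a_1)\frac{\bar F(a_1)}{f(a_1)}\Big]\le v_1\,\mathbb E\cosh(v_1a_1)\;\mathbb Ea_1 .
$$

Hence $S_1(v)\le v_1\mathbb Ea_1$. Integration by parts under $\nu_{v',n}$, with $b\cdot\nabla J(b)=J(b)$, gives

$$
Q=\mathbb E[J(b)+n\|b\|^2-v'\cdot b]\ge(\lambda_--\|v'\|_\infty)\,\mathbb E\|a\|_1 .
$$

Together with (S3), this proves (ii).

**Step 4: The B-MASTER penalty.** For $J_\lambda$, the function $f(t)e^{\lambda_1t}$ is nonincreasing, so $f(t)\le Le^{-\lambda_1t}$. Under the hypothesis of (iii), $L/\lambda_1\to1$. Thus $\lambda_1a_1$ converges in total variation to a standard exponential variable, uniformly in $v$, and $\lambda_1\mathbb Ea_1\le1+o(1)$. Step 3 gives the required upper bound.

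For the lower bound, consider any sequence with $v_1/\lambda_1\to x\in(0,\infty]$, and take $0\le x'<\min(x,1)$. By monotonicity and Fatou's lemma, the second ratio in (S2) has lower limit at least $(1+x')/(1-x')$. Thus $\liminf S_1(v)\ge x'$. The case $x=0$ is immediate, and (iii) follows.

**Step 5: Sharpness.** Take $n=0$ and $v'=0$. For $J=\|\cdot\|_1$, the variable $a_1$ is standard exponential and $S_1(v)=v_1$. For $J=\|\cdot\|_\infty$, it is the product of independent $\mathrm{Gamma}(Q+1,1)$ and uniform $[0,1]$ variables. With $v_1=x/Q=x\lambda_-$, the second ratio in (S2) equals

$$
\frac{(1-x/Q)^{-Q}-1}{1-(1+x/Q)^{-Q}}\longrightarrow e^x.\qquad\square
$$

### S2.2 Discount versus tolerated correlation

Let $\tilde B$ be the least-squares estimator. For the posterior (1), put $V=X^\top(Y-XB)+NB$, whose posterior mean is $\bar V$. Let $\bar W$ have rows $\bar W_p=\mathbb E[\nabla J(\beta_p)\mid Y]$, which lie in the dual ball. Set

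$$
\zeta=N\|\tilde B-B_0\|_{\max}+2\sqrt{N\log(2PQ)}.
$$

Under (A1), the entries of $N(\tilde B-B_0)$ are centered Gaussian with variance at most $4N/3$. Hence $\zeta=O_{\mathbb P}(\sqrt{N\log(2PQ)})$. The Neumann series shows that the absolute row sums of $I-C^{-1}$ are at most $\mu/(1-\mu)\le4\mu/3\le1/3$, and that those of $C^{-1}$ are at most $4/3$.

**Lemma S1.** *Under (A1), the following hold for every $Y$, with expectations taken under (1).*

*(a)* $\mathbb E\operatorname{sign}\beta_{pq}=\mathbb ES_q(V_p)$, *with $n=N$.*

*(b)* $N\bar B=N\tilde B-C^{-1}\bar W$ *and* $\bar V=N\tilde B+(I-C^{-1})\bar W$.

*(c) Both $\mathbb E\|V-\bar V\|_{\max}$ and $N\mathbb E\|B-\bar B\|_{\max}$ are at most $2\sqrt{N\log(2PQ)}$, and $\operatorname{Var}\beta_{pq}\le2/N$.*

*(d) If $\beta_{0,pq}=0$, then $|\bar W_{pq}|\le\zeta+\frac43\mu\max_k|\bar W_{kq}|$.*

*(e) If $\beta_{0,pq}=0$, then $\big|\bar V_{pq}-\sum_{k:\,\beta_{0,kq}\ne0}C_{pk}\bar W_{kq}\big|\le2\zeta+3\mu^2\lambda_+$.*

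*Proof.* (a) The row $V_p$ does not depend on $\beta_p$, and the conditional law of $\beta_p$ given the other rows is $\nu_{V_p,N}$.

(b) The gradient of the log-posterior has mean zero, so $X^\top(Y-X\bar B)=\bar W$. This is the averaged optimality condition of Burger and Lucka (2014). Both identities follow by rearrangement.

(c) The eigenvalues of $C$ are at least $3/4$. The coefficient vectors of $V_{pq}$ and $N\beta_{pq}$, as affine functions of $B$, have norm at most $N$. By (F2), both variables have variance proxy at most $2N$. Apply the sub-Gaussian maximal inequality.

(d) Given all other entries, $\beta_{pq}$ has density proportional to $\exp\{V_{pq}b-Nb^2/2-j(b)\}$, where $j$ is even and convex. The conditional means of $j'(b)$ and $Nb$ sum to $V_{pq}$, and both have the sign of $V_{pq}$. Thus $|\bar W_{pq}|\le\mathbb E|V_{pq}|$. Now use (b) and (c).

(e) Insert $I-C^{-1}=(C-I)-(C-I)^2C^{-1}$ into (b). The term $N\tilde\beta_{pq}$ contributes at most $\zeta$, and the quadratic term at most $\frac43\mu^2\lambda_+$. By (d), the indices $k\ne p$ with $\beta_{0,kq}=0$ contribute at most $\mu(\zeta+\frac43\mu\lambda_+)$ to the linear term. $\square$

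*Proof of Theorem 2.* By (A2), $\zeta=o_{\mathbb P}(\lambda_-)$.

(i) By (3) and Lemma S1(b), $J^*(\bar V_p-N\beta_{0p})\le\zeta/\lambda_-+1/3$ for all $p$. This proves the claim about $\bar V$.

At the mode $\hat B$, the rows of $X^\top(Y-X\hat B)$ lie in the dual ball. The same bound therefore holds for $\hat V$, the value of $V$ at $\hat B$. Finally, $\hat\beta_p$ minimizes $N\|b\|^2/2-\hat V_p\cdot b+J(b)$, so it vanishes exactly when $J^*(\hat V_p)\le1$.

(ii) Choose $x$ strictly between $\limsup\mu D/(1-\mu)$ and $(1-\alpha)/(2-\alpha)$. By Lemma S1(b) and (c), with posterior probability $1-o_{\mathbb P}(1)$ all null rows satisfy $\|V_p\|_\infty\le x\lambda_-$. Lemma S1(a) and Theorem 1(ii) then bound all their posterior sign means by $x/(1-x)+o_{\mathbb P}(1)$. Since $x/(1-x)<1-\alpha$, no edge is selected at these rows.

(iii) Assume without loss of generality that $t=\beta_{0,kq}>0$, and put $h=\beta_k-\beta_{0k}$. Convexity and the triangle inequality give

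$$
t\,\partial_qJ(\beta_k)\ge J(\beta_k)-J(h)\ge t\lambda_+-2J(h).
$$

By Lemma S1(b) and (c),

$$
\mathbb EJ(h)\le Q\lambda_-\mathbb E\|h\|_\infty\le Q\lambda_-(\zeta+\tfrac43\lambda_+)/N=o_{\mathbb P}(t\lambda_+).
$$

Hence $\bar W_{kq}=(1+o_{\mathbb P}(1))\lambda_+$. Parts (c) and (e) of the lemma now give $V_{pq}/\lambda_-=(1+o(1))C_{pk}D+o(1)$ with posterior probability $1-o_{\mathbb P}(1)$. Apply Lemma S1(a) and Theorem 1(i), noting that $\sqrt N=o(\lambda_-)$ and that $\tanh(x/2)>1-\alpha$ exactly when $x>\log\{(2-\alpha)/\alpha\}$. $\square$

### S2.3 The full hierarchy

*Proof of Theorem 3.* Put $T=\delta_1(\lambda_1^\circ)^2$. Under (A3),

$$
\lambda_1^\circ\asymp P^{5/6},\qquad\lambda_2^\circ\asymp P,\qquad T\asymp P^{5/3},\qquad P\sqrt{2Q}/\rho_Q=2T.
$$

For $0<\epsilon<1$, let $A_\epsilon$ be the event that both ratios $\lambda_i/\lambda_i^\circ$ lie within $\epsilon$ of one.

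**Step 1: Prior concentration of the penalties.** Let $\xi$ have $Q$ independent coordinates with density $e^{-|t|}/2$, and put $M(\theta)=\mathbb Ee^{-\theta\|\xi\|}$. Then $\int e^{-J_\lambda(b)}db=(2/\lambda_1)^QM(\lambda_2/\lambda_1)$. The prior of $\lambda$ in (2) is therefore proportional to the finite measure $M(\lambda_2/\lambda_1)^P\,d\mathbb G$. Under $\mathbb G$, the variables

$$
\lambda_1^2\sim\mathrm{Gamma}(r_1,\delta_1),\qquad\lambda_2^2\sim\mathrm{Gamma}\big(\tfrac{PQ-P}2+r_2,\delta_2\big)
$$

are independent, with the second argument denoting the rate.

For each $\eta\in(0,1)$, Jensen's inequality and the Chernoff bound for the lower tail of $\|\xi\|^2$ give

$$
e^{-\theta\sqrt{2Q}}\le M(\theta)\le e^{-(1-\eta)\theta\sqrt{2Q}}+e^{-c_\eta Q},\qquad c_\eta>0 .
$$

Since $\sqrt Q/\rho_Q=o(Q)$, we have $M(c/\rho_Q)^P=e^{-(2c+o(1))T}$ for every fixed $c>0$.

Under $\mathbb G$, a fixed relative deviation of $\lambda_2$ from $\lambda_2^\circ$ has probability at most $e^{-c'PQ}$, and $T=o(PQ)$. For $0\le x<x'\le\infty$, the event $\{x\le\lambda_1/\lambda_1^\circ\le x'\}$ has $\mathbb G$-probability $e^{-(x^2+o(1))T}$. As $M$ is decreasing, its unnormalized prior mass lies between

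$$
e^{-(x^2+2/x+o(1))T}\quad\text{and}\quad e^{-(x^2+2/x'+o(1))T}.
$$

The total mass is thus at least $e^{-(3+o(1))T}$. The function $x^2+2/x$ has its unique minimum, $3$, at $x=1$. We can therefore cover $[0,1-\epsilon]\cup[1+\epsilon,\infty]$ by finitely many intervals $[x,x']$ with $x^2+2/x'>3$. Hence the prior probability of $A_\epsilon^c$ is eventually at most $e^{-cT}$, for some $c=c(\epsilon)>0$.

**Step 2: Posterior concentration of the penalties.** We use the small-prior-mass argument of Ghosal et al. (2000). Integrating out $\omega$ shows that the posterior of $(\Phi,\lambda)$ is its prior reweighted by

$$
\mathcal L(\Phi)=\prod_q\frac{\int_0^\infty\omega^{N-1}e^{-\|\omega y_q-X\phi_{\cdot q}\|^2/2}d\omega}{\int_0^\infty\omega^{N-1}e^{-\|\omega y_q\|^2/2}d\omega}.
$$

By polar coordinates, $\mathbb E_0\mathcal L(\Phi)=1$, where $\mathbb E_0$ refers to data generated with $B_0=0$. By Jensen's inequality, $\log\mathcal L(\Phi)$ is at least $-\|X\Phi\|^2/2$ plus a linear function of $\Phi$.

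Given $\lambda$, the prior rows are independent and symmetric. The density of $|\phi_{pq}|$ is $e^{-\lambda_1t}$ times a nonincreasing function, so $\mathbb E\phi_{pq}^2\le2/\lambda_1^2$. On $A_\epsilon$, the prior mean of $\|X\Phi\|^2$ is therefore $O(NPQ/(\lambda_1^\circ)^2)=O(NP^{1/3})=o(T)$. Restricting to $A_\epsilon$ and applying Jensen's inequality again, the prior mean of $\mathcal L$ is at least $e^{-o(T)}$, uniformly in $Y$. Thus $\mathbb E_0\Pi(A_\epsilon^c\mid Y)\le e^{-cT+o(T)}$.

The likelihood ratio of $B_0$ to $0$ has second moment $e^{\|XB_0\|^2}$, and $\|XB_0\|^2=O(NP^{1/3})=o(T)$. By Cauchy–Schwarz, $\mathbb E_{B_0}\Pi(A_\epsilon^c\mid Y)\to0$.

**Step 3: Concentration of the variances.** Condition on $\lambda\in A_\epsilon$ and on all parameters outside column $q$. As a function of $\phi_{\cdot q}$, the total penalty $j$ is even, convex and $\lambda_+$-Lipschitz in $\ell_1$. Let $e_q$ be column $q$ of $E$, and substitute $\phi_{\cdot q}=\omega\beta_{0,\cdot q}+z$. The conditional density of $\omega_q$ is then proportional to $\omega^{N-1}I(\omega)e^{O(\omega P)}$, where

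$$
I(\omega)=\int e^{-\|\omega e_q-Xz\|^2/2-j(z)}dz .
$$

Let $H$ be the projection onto the column space of $X$. Then

$$
e^{-\omega^2\|e_q\|^2/2}\le I(\omega)/I(0)\le e^{-\omega^2\|e_q-He_q\|^2/2}.
$$

The first inequality follows by pairing $z$ with $-z$. For the second, $\int e^{-\|\omega He_q-Xz\|^2/2-j(z)}dz$ is even and log-concave in $\omega$ by (F1), so it is largest at zero.

Since $P+\log Q=o(N)$, both squared norms equal $N(1+o_{\mathbb P}(1))$, uniformly in $q$. The conditional density is therefore proportional to

$$
\omega^{N-1}\exp\{-N\omega^2/2+o_{\mathbb P}(N)(1+\omega^2)\},
$$

uniformly in the conditioning variables. Its mass outside any fixed neighborhood of $1$ is exponentially small in $N$. A union bound shows that $\max_q|\omega_q-1|\to0$ in posterior probability.

**Step 4: Sign probabilities.** By Steps 2 and 3, it suffices to condition on $(\lambda,\omega)$ with $\lambda_i/\lambda_i^\circ\to1$ and $\max_q|\omega_q-1|\to0$. The estimates below are uniform over such values. With $\Omega=\operatorname{diag}(\omega)$, the conditional law of $\Phi$ is (1) for the data $Y\Omega$, whose true coefficient matrix is $B_0\Omega$. Lemma S1 applies, with $\zeta=O_{\mathbb P}(\sqrt{N\log P})=o_{\mathbb P}(\lambda_1)$ and

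$$
\bar W_{kq}=\lambda_1\mathbb E\operatorname{sign}\phi_{kq}+\lambda_2\mathbb E\big[\phi_{kq}/\|\phi_k\|\big].\tag{S4}
$$

In a column with no true edge, Lemma S1(d) gives $\max_k|\bar W_{kq}|\le3\zeta/2$. There are at most $P^{1/3}$ other columns. On these, (S4) bounds the norm of each row of $\bar W$ by $\lambda_1P^{1/6}+\lambda_2=O(P)$. Thus

$$
\max_k\|\bar W_k\|=O(\zeta\sqrt Q+P)=o_{\mathbb P}(N).
$$

Lemma S1(b) and the variance bound in (c) now give $\max_k\mathbb E\|\phi_k-\beta_{0k}\|=o_{\mathbb P}(1)$. Non-null rows have norm at least $1/d$, and $\lambda_1=o(\lambda_2)$. So (S4) gives $\bar W_{kq}=\lambda_2(u_{kq}+o_{\mathbb P}(1))$ uniformly over true edges.

For a non-edge, Lemma S1(e) and $|\ell_{pq}|\le\mu=O(\rho_Q)$ yield

$$
\bar V_{pq}=\lambda_2\ell_{pq}+o_{\mathbb P}(\mu\lambda_2)+O(\zeta+\mu^2\lambda_2)=\lambda_1\{\ell_{pq}/\rho_Q+o_{\mathbb P}(1)\}.
$$

For a true edge, Lemma S1(b) gives $|\bar V_{pq}|\ge N/(2d)-\zeta-\lambda_+$, which is of larger order than $\lambda_1$. By Lemma S1(c), $\mathbb E\|V-\bar V\|_{\max}=o(\lambda_1)$. Finally, $\lambda_2/\sqrt Q+\sqrt N=o(\lambda_1)$, so Theorem 1(iii) and Lemma S1(a) give the conditional sign means. Their limits do not depend on $(\lambda,\omega)$, and $\phi_{pq}$ has the sign of $\beta_{pq}$. Averaging over $(\lambda,\omega)$ completes the proof. $\square$

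*Proof of the Corollary.* Give each of $Km$ specialists a unit effect on its own metabolite, and give one further genus unit effects on $d$ other metabolites. Let all remaining genera be null. Split the specialists into $K$ groups of size $m$. For each group, let a separate null genus have correlation $\rho_Q$ with every member, and set all other correlations to zero. Then $\|C-I\|_{\rm op}\le\mu=m\rho_Q\to0$. Such a design exists for large $P$, and (A1) and (A3) hold.

Among non-edges, $\ell_{pq}=\rho_Q$ if $p$ is one of these $K$ null genera and $q$ is a target of its group. Otherwise $\ell_{pq}=0$. By Theorem 3, exactly these $Km$ edges and the true edges are selected. Each of the $K$ null genera has FIS $m/2$, each specialist has FIS $1/2$, and the true master has FIS $d$.

By Theorem 2(i), remMap vanishes on the null rows. The non-null columns of $X$ are orthogonal, so row $k$ is obtained from $N\beta_{0k}+E^\top x_k$ by soft thresholding at $\lambda_1^\circ$, shrinking the Euclidean norm by $\lambda_2^\circ$, and dividing by $N$. Since $\|X^\top E\|_{\max}=o_{\mathbb P}(\lambda_1^\circ)$ and $\lambda_1^\circ+\lambda_2^\circ=o(N)$, its support is exact. $\square$

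### S2.4 Sharp sample size

*Proof of Theorem 4.* Write $\lesssim$ for an inequality up to a factor $P^{o(1)}$. Put

$$
R=\lambda X_{\mathcal S}(X_{\mathcal S}^\top X_{\mathcal S})^{-1}U,\qquad w_p=R^\top x_p=\lambda z_p .
$$

We show that each null row has a marginal posterior close to the tilted prior $\nu_p:=\nu_{w_p,0}$, and then compute signs under that law.

**Step 1: Gaussian maxima.** Given $X_{\mathcal S}$, we have $z_p=U^\top g_p$ for null $p$, where the $g_p\sim N(0,(X_{\mathcal S}^\top X_{\mathcal S})^{-1})$ are independent. By (F3), the eigenvalues of this covariance are $(1+o_{\mathbb P}(1))/N$. For any sequence $\kappa\ge0$,

$$
\|z_p\|^2+\kappa z_{pq}^2=g_p^\top(UU^\top+\kappa u_{\cdot q}u_{\cdot q}^\top)g_p,
$$

and the matrix in this form has trace at most $s+\psi(\kappa)$. It follows that

$$
\max_{p\notin\mathcal S,\,q}\big(\|z_p\|^2+\kappa z_{pq}^2\big)^{1/2}=(1+o_{\mathbb P}(1))\sqrt{2\psi(\kappa)\log P/N}+o_{\mathbb P}(1).\tag{S5}
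$$

The upper bound uses Gaussian concentration of the square root of the form, $s=o(N)$, and a union bound over $PQ=P^{1+o(1)}$ pairs. The lower bound uses a top eigenvector for the maximizing $q$ and the maximum of $P-s$ independent normal variables.

Taking $\kappa=0$, there is a fixed $\eta>0$ such that $\max_{p\notin\mathcal S}\|z_p\|\le1-\eta$ with probability tending to one. On this event $\nu_p$ is well defined. By homogeneity, under $\nu_p$,

$$
\eta\lambda\|b\|\le\lambda\|b\|-w_p\cdot b\sim\mathrm{Gamma}(Q,1).\tag{S6}
$$

In particular, $\mathbb E_{\nu_p}\|b\|^2\lesssim\lambda^{-2}$.

**Step 2: A high-probability event.** For a null $p$, let $\mathcal T=\mathcal S^c\setminus\{p\}$ and $\nu=\bigotimes_{k\in\mathcal T}\nu_k$. Let $O$, chosen as a function of $X_{\mathcal S}$, have $N-s$ orthonormal rows with $OX_{\mathcal S}=0$. Put $A=OX_{\mathcal T}$. With probability tending to one, simultaneously for all null $p$:

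- the singular values of $X_{\mathcal T}$ and $A$ lie in $[\sqrt P/2,2\sqrt P]$, and $\|X_{\mathcal S}^+\|_{\rm op}^2\le2/N$;
- $\|x_p\|^2\lesssim N$ and $\|E\|^2\lesssim N$;
- $\mathbb E_\nu\|AB_{\mathcal T}\|^2\lesssim NP/\lambda^2$.

The first two items follow from (F3) and chi-squared tail bounds. For the third, $OX_{\mathcal S^c}$ is standard Gaussian and independent of $X_{\mathcal S}$ and the $w_k$. Draw all null rows independently from their laws $\nu_k$. Averaging $\|OX_{\mathcal S^c}B_{\mathcal S^c}\|^2$ over these rows and this Gaussian matrix gives $(N-s)\sum_k\mathbb E_{\nu_k}\|b\|^2\lesssim NP/\lambda^2$. Apply Markov's inequality over the matrix with a factor $\log P$, and then remove row $p$ by the triangle inequality. We work on this event from now on.

**Step 3: An entropy bound.** Condition on $\beta_p=b$, where $\lambda\|b\|\le Q\log P$. Put $\Xi=E-R-x_pb^\top$ and $\Delta=B_{\mathcal S}-B_{0\mathcal S}$. Expanding the squared residual around $R$, and using $X_{\mathcal S}^\top R=\lambda U$, shows that the conditional posterior is proportional to

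$$
\nu(B_{\mathcal T})\exp\{-\tfrac12\|\Xi-X_{\mathcal S}\Delta-X_{\mathcal T}B_{\mathcal T}\|^2-\Gamma(\Delta)\},
$$

where

$$
\Gamma(\Delta)=\lambda\sum_{k\in\mathcal S}\big(\|\beta_{0k}+\Delta_k\|-\|\beta_{0k}\|-U_k\cdot\Delta_k\big).
$$

Convexity and the inequality $x\le(x^2+y^2)/(2y)$ give $0\le\Gamma(\Delta)\le\lambda\|\Delta\|^2/\{2(\lambda^3+P^2)\}$.

Integrating out $\Delta$, the law of $B_{\mathcal T}$ has density $h/\mathbb E_\nu h$ with respect to $\nu$, where

$$
h(B)=e^{-\|AB-O\Xi\|^2/2}\;\mathbb E_Z\,e^{-\Gamma(X_{\mathcal S}^+(\Xi-X_{\mathcal T}B+Z))}
$$

and $Z$ is an $N\times Q$ standard Gaussian matrix. Since $h\le1$, its relative entropy $\mathcal K$ with respect to $\nu$ is at most $-\log\mathbb E_\nu h$.

Let $m^2=\mathbb E_\nu\|AB-O\Xi\|^2$. As $OR=0$, Step 2 gives $m^2\lesssim N(1+P/\lambda^2)$. For $0<\theta\le1$, change variables in $\mathbb E_\nu h$ by

$$
B'=B-(1-\theta)A^+(AB-O\Xi).
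$$

This map has Jacobian $\theta^{(N-s)Q}$ and satisfies $AB'-O\Xi=\theta(AB-O\Xi)$. The log-density of $\nu$ is $2\lambda\sqrt P$-Lipschitz, and $\|A^+\|_{\rm op}\le2/\sqrt P$. Jensen's inequality therefore gives

$$
\mathcal K\le NQ\log\frac1\theta+4(1-\theta)\lambda m+\frac{\theta^2m^2}2+\mathbb E\,\Gamma\big(X_{\mathcal S}^+(\Xi-X_{\mathcal T}B'+Z)\big).
$$

We have $\|\Xi\|^2\lesssim N+\lambda^2$ and $\mathbb E\|X_{\mathcal T}B'\|^2\lesssim N+P^2/\lambda^2$. The last term is thus $\lesssim(\lambda+\lambda^3+P^2/\lambda)/(\lambda^3+P^2)\lesssim1$. Take $\theta=1$ if $\lambda^2\ge P$, and $\theta=1/(1+m)$ otherwise. In both cases,

$$
\mathcal K\lesssim\sqrt{NP}.\tag{S7}
$$

**Step 4: The marginal of a null row.** Let $r(b)=\mathbb E[Y-XB\mid\beta_p=b,Y]$. For $k\in\mathcal T$, integration by parts under the conditional posterior and under $\nu_k$ gives

$$
r(b)^\top x_k=\lambda\,\mathbb E\big[\beta_k/\|\beta_k\|\;\big|\;\beta_p=b,Y\big],\qquad
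R^\top x_k=\lambda\,\mathbb E_{\nu_k}\big[\beta_k/\|\beta_k\|\big].
$$

These vectors differ by at most $2\lambda$ times the total variation distance between the two laws of $\beta_k$. By (F4), $\|X_{\mathcal T}^\top(r(b)-R)\|^2\le2\lambda^2\mathcal K$, so $\|r(b)-R\|^2\le8\lambda^2\mathcal K/P$. By (S7), uniformly in $p$ and on the ball $\lambda\|b\|\le Q\log P$,

$$
\|r(b)^\top x_p-w_p\|\le\lambda\varepsilon_P,\qquad\varepsilon_P^2\lesssim N^{3/2}P^{-1/2}\le P^{-1/8}.
$$

The marginal posterior of $\beta_p$ is proportional to $e^{g(b)}\nu_p(db)$, where $g(0)=0$, $\nabla g(b)=r(b)^\top x_p-w_p$, and $g$ is concave by (F1). On the ball, $|g|\le\varepsilon_PQ\log P\to0$. By (S6), the ball has $\nu_p$-probability $1-o(1)$. Concavity gives $g(b)\le\varepsilon_P\lambda\|b\|$ everywhere, so (S6) also gives

$$
\mathbb E_{\nu_p}e^g\le(1-\varepsilon_P/\eta)^{-Q}\to1.
$$

On the ball, the posterior density is therefore at least $1-o(1)$ times that of $\nu_p$. The two laws are thus $o(1)$ apart in total variation, uniformly in $p$.

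**Step 5: Signs and the threshold.** Inserting (S1) into the density of $\nu_p$ and completing the square gives a normal variance–mean mixture (Barndorff-Nielsen, 1977):

$$
\lambda b\overset d=\gamma z_p+\sqrt\gamma\,G,\qquad(1-\|z_p\|^2)\gamma\sim\chi^2_{Q+1},
$$

with $G\sim N(0,I_Q)$ independent of $\gamma$. Hence

$$
\nu_p(b_q>0)=\Pr\Big(t_{Q+1}<z_{pq}\sqrt{(Q+1)/(1-\|z_p\|^2)}\Big),
$$

which proves (4). The Student $p$-value in (4) is below a level $\alpha'$ exactly when $\|z_p\|^2+\kappa_{\alpha'}z_{pq}^2>1$.

Student quantiles converge locally uniformly to normal quantiles, so $\kappa_{\alpha'}/\kappa_\alpha\to1$ as $\alpha'\to\alpha$, uniformly in $Q$. The same holds for $\psi(\kappa_{\alpha'})/\psi(\kappa_\alpha)$, because $\psi(\kappa)\le\psi(c\kappa)\le c\psi(\kappa)$ for $c\ge1$.

If $N\ge(2+\epsilon)\psi(\kappa_\alpha)\log P$, apply (S5) with a fixed $\alpha'>\alpha$ close to $\alpha$. With probability tending to one, all the Student $p$-values are at least $\alpha'$, and by (4) there is no phantom edge. If $N\le(2-\epsilon)\psi(\kappa_\alpha)\log P$, apply (S5) with a fixed $\alpha'<\alpha$ close to $\alpha$. With probability tending to one, some Student $p$-value is below $\alpha'$, and by (4) that edge is selected. $\square$
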